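\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Pn}{\mathbb{P}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\tx}{\tilde X}
\newcommand{\ty}{\tilde Y}
\newcommand{\te}{\tilde\varepsilon}
\newtheorem{pro}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}[section]

\begin{document}

\title{\bf The Computational Limits of Variable Selection in Doubly Truncated Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regression methods for doubly truncated responses with an unspecified error distribution rest on non-convex optimization. We show that the difficulty lies in the problem itself. Consider standard normal covariates, $s$ relevant variables among $p$, and known truncation limits. Under single truncation, a linear-time estimator attains the rate $(s\log p/n)^{1/2}$. Under double truncation, exhaustive search attains this rate over a nonparametric class of error distributions. Over the same class, under the learning with errors assumption, the best rate in polynomial time is exactly $\eta/(\log n)^{1/2}$, where $\eta$ bounds the truncated fraction. In the worst case no polynomial-time procedure selects variables better than random guessing, even if it knows the error density and only one percent of the population is truncated. We also find, for each bounded error density, the sample size that efficient statistical query procedures need, up to a factor $\log p$. It is governed by the information in the marginal density of the observed response. A simple screening rule attains both limits without knowing the error distribution.
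\end{abstract}

\section{Introduction}

A response is truncated when units outside an observation window leave no record. Flux-limited sky surveys, income-based samples and disease registries all produce such data. The truncation is single if the window is a half-line and double if it is a bounded interval.

For single truncation, regression with an unspecified error distribution goes back to Bhattacharya et al.\ (1983). Lai and Ying (1991) developed rank estimators, and Honor\'e and Powell (1994) obtained consistent pairwise difference estimators for log-concave errors. A more recent literature asks for guarantees on running time. For normal errors, Daskalakis et al.\ (2019) gave a polynomial-time estimator, Daskalakis et al.\ (2020) reached the optimal sparse rate with normal covariates, and Kouridakis et al.\ (2026) treated unknown truncation sets.

For double truncation, Ying et al.\ (2020) built on Efron and Petrosian (1999) to define a Mann-Whitney-type loss. The loss is not convex, and their theory assumes that its limit has a unique global minimizer at the true value. Zheng et al.\ (2022) added an adaptive LASSO penalty and established the oracle property for a local minimizer when $p\log n=o(n^{1/2})$. Neither paper shows that its algorithm finds the estimator that it analyzes, and the second leaves screening in higher dimensions open. Both describe double truncation as technically harder than single truncation. This raises a basic question: can any efficient method handle double truncation when the shape of the error distribution is left free?

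We show that the answer is no, and we determine what efficient methods can do. With normal covariates and a truncated fraction of at most $\eta$, the worst-case estimation errors over one and the same class of models are as follows (Corollary \ref{cor}).
\begin{center}
\begin{tabular}{lcc}
\toprule
 & Unlimited computation & Polynomial time\\
\midrule
Single truncation & $O(\sqrt{s\log p/n})$ & $O(\sqrt{s\log p/n})$\\
Double truncation & $O(\sqrt{s\log p/n})$ & $\Theta(\eta/\sqrt{\log n})$\\
\bottomrule
\end{tabular}
\end{center}
The lower bound applies to all polynomial-time procedures and rests on the learning with errors (LWE) assumption of Regev (2009). It also rules out any screening better than chance. We then go beyond the worst case. Let $g$ be the density of the observed response, and put $J=\int(g')^2$. A screening rule recovers coefficients of size $\beta_{\min}$ once $n\beta_{\min}^2\min(J,1)$ exceeds a multiple of $\log p$. If $n\beta_{\min}^2J\to0$, every efficient statistical query procedure fails, however informative the error density is. This last result needs no complexity assumption.

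Earlier hardness results for truncated data concern other tasks, namely learning a normal mean under a complicated unknown truncation set (Diakonikolas et al., 2024) and exactly counting the permutations allowed by the windows (Liu and Meng, 2026). Without truncation, Diakonikolas et al.\ (2025) found a polynomial gap for regression with contaminated responses. To our knowledge, no superpolynomial lower bound was known for regression truncated to a known interval.

Several of our tools are borrowed. The estimating equation is Gaussian integration by parts, in the tradition of Goldberger (1981) and Brillinger (1982). Our hard distribution is a form of continuous LWE (Bruna et al., 2021), which Song et al.\ (2021) applied to periodic regression functions and Gupte et al.\ (2022) extended to sparse vectors. We prove the version we need by the argument of Goldwasser et al.\ (2010). The query bound uses the correlation method of Feldman et al.\ (2017), applied to single-index models with a fixed link by Damian et al.\ (2024). Two things are new. One is that two truncation limits turn an easy linear model into continuous LWE. The other is a pair of inequalities, uniform over all error distributions, that make the upper and lower bounds meet (Lemmas \ref{shift} and \ref{flat}).

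Section 2 sets up the model and the estimating equation. Section 3 presents the procedures and the main theorems, and Section 4 discusses their scope. The proofs are in the Appendix.

\section{Notation, model specification, and estimation}

Let
\begin{equation}\label{model}
\ty=\beta^\top\tx+\te,\qquad \tx\sim N(0,I_p),
\end{equation}
where $\te$ is independent of $\tx$ and has an arbitrary distribution function $F$. The limits $L<R$ are known constants. The data $(X_i,Y_i)$, $i=1,\ldots,n$, are independent draws from the law of $(\tx,\ty)$ given $L<\ty<R$. This is a special case of the model of Zheng et al.\ (2022), so our lower bounds apply to their model too. Under double truncation we shift and rescale the response so that $(L,R)=(0,1)$. This is the setting unless we say otherwise.

Write $S=\{j:\beta_j\ne0\}$, $\beta_{\min}=\min_{j\in S}|\beta_j|$, $\sigma=\|\beta\|$ and $\alpha=\Prob(L<\ty<R)$. Throughout, we assume
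\[
\alpha\ge1/2,\qquad 1\le|S|\le s\le n,\qquad p\to\infty .
\]
All of $p,s,\beta,F$ may vary with $n$. Our asymptotic statements hold along every sequence that meets their conditions, and hence hold uniformly. The letters $c$ and $C$ denote positive universal constants, $\phi_\sigma$ is the $N(0,\sigma^2)$ density, and $\|\cdot\|_2$ is the norm of $L^2(0,1)$.

The observed response has density
\[
g(y)=\alpha^{-1}\int\phi_\sigma(y-e)\,dF(e),\qquad 0<y<1.
\]
Since $1=\int_0^1g\le2/(\sigma\sqrt{2\pi})$, we have $\sigma<1$. Two indices will be used:
\[
J=\int_0^1g'(y)^2\,dy,\qquad
\Gamma=\max_{k=1,\ldots,n}\big|\E\exp\{2\pi\im k(Y-\beta^\top X)\}\big| .
\]
The first concerns the observed responses and the second the observed errors. Both $\alpha$ and $J$ depend on $\beta$ only through $\sigma$. Because $g$ equals one somewhere in the window,
\begin{equation}\label{gsup}
\sup_{0<y<1}|g(y)-1|\le\sqrt J .
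\end{equation}
A small $J$ is therefore essentially the Fisher information $\int_0^1(g')^2/g$.

Let $\psi(x,y)$ be a continuously differentiable Lipschitz function that vanishes when $y$ equals a finite truncation limit. Its extension by zero outside the window is still Lipschitz. Apply Gaussian integration by parts to $x\mapsto\psi(x,\beta^\top x+e)$, integrate over $e$, and divide by $\alpha$. Provided the expectations exist, this gives
\begin{equation}\label{stein}
\beta\,\E\{\partial_y\psi(X,Y)\}=\E\{X\psi(X,Y)-\nabla_x\psi(X,Y)\}.
\end{equation}
The equation is linear in $\beta$ and holds for every $F$. To use it, one must find an instrument $\psi$ for which $\E\,\partial_y\psi$ is not too small. With a single limit $L$, the function $y-L$ always works. With two limits, $\partial_y\psi$ must integrate to zero over the window, so one has to detect a departure of $Y$ given $X$ from uniformity. We shall see that this can be intractable.

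\section{Main results of variable selection}

\subsection{The method of variable selection}

Take $n$ even, split the sample in half, and let $\Pn_1$ and $\Pn_2$ denote averages over the two halves. Choose $\psi$ from the first half, and compute
\[
M=\Pn_2(X\psi-\nabla_x\psi),\qquad D=\Pn_2\,\partial_y\psi .
\]
For a threshold $\lambda$, define
\[
\hat S=\{j:|M_j|>\lambda\},\qquad \hat\beta_j=\mathrm{Re}(M_j/D)\,I\{j\in\hat S\}.
\]
When $\psi$ is a real function of $y$ alone, we take $\lambda=2t\sqrt{\log p}$, where $t^2=(2/n)\Pn_2\psi^2$.

\subsection{The algorithms}

We use three choices of the instrument.

\medskip
\noindent{\it Single truncation.} For the window $(0,\infty)$ take $\psi=y$. For $(-\infty,1)$ take $\psi=y-1$. The cost is $O(np)$ arithmetic operations.

\medskip
\noindent{\it Exhaustive search.} Let $\mathcal B$ consist of the vectors in $n^{-3}\mathbb Z^p$ with norm at most one and at most $s$ nonzero entries. Maximize $|\Pn_1\exp\{2\pi\im k(Y-b^\top X)\}|$ over $k\in\{1,\ldots,n\}$ and $b\in\mathcal B$. At the maximizer, put
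\[
\psi(x,y)=\frac{e^{2\pi\im ky}-1}{2\pi\im k}\,e^{-2\pi\im kb^\top x},\qquad \lambda=C\sqrt{\log p/n},
\]
with $C$ sufficiently large. The cost is $(np)^{O(s)}$.

\medskip
\noindent{\it Screening.} Let $\psi_k(y)=\sqrt2\sin(\pi ky)$ and $\hat\theta_k=\Pn_1\psi_k'(Y)$ for $k=1,\ldots,K$. Take $\psi=\sum_{k\le K}\hat\theta_k\psi_k/\|\hat\theta\|$. This rule ranks the covariates by their marginal association with an estimated score of the response. The cost is $O\{n(p+K)\}$.

\subsection{Large sample properties}

The first two procedures serve as benchmarks. The results of this subsection are proved in Appendix A.1.

\begin{pro}\label{single}
Under single truncation, suppose that $\sigma\le1$ and $\E\te^2=O(1)$. Then $\|\hat\beta-\beta\|=O_p(\sqrt{s\log p/n})$. If $n\beta_{\min}^2/\log p\to\infty$, then $\Prob(\hat S=S)\to1$.
\end{pro}

\begin{pro}\label{exh}
Under double truncation, suppose that $s\log(np)=o(n\Gamma^2)$. Then exhaustive search satisfies $\|\hat\beta-\beta\|=O_p(\Gamma^{-1}\sqrt{s\log p/n})$. If also $n\Gamma^2\beta_{\min}^2/\log p\to\infty$, then $\Prob(\hat S=S)\to1$.
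\end{pro}

The screening rule has one guarantee in terms of $J$ and another that is uniform over all $F$.

\begin{thm}\label{screen}
Under double truncation, the screening rule has the following properties.
\begin{enumerate}[i)]
\item Suppose that $K\sigma/\log^2n\to\infty$ and $K^3=o\{n(J\wedge1)\}$. Then
\[
\|\hat\beta-\beta\|^2=O_p\left\{\frac{s\log p+K^3}{n(J\wedge1)}\right\}.
\]
If also $n\beta_{\min}^2(J\wedge1)\ge70\log p$, then $\Prob(\hat S=S)\to1$.
\item Fix $\kappa\in(0,1)$ and $\eta\in(0,1/2]$. Suppose that $s\log p\le n^{1-\kappa}$ and that the smaller of $\Prob(\ty\le0)$ and $\Prob(\ty\ge1)$ is at most $\eta$. Take $K=\lceil\log^3n\rceil$ and $\bar\beta=\hat\beta\,I\{|D|>n^{-\kappa/4}\}$. Then, with probability tending to one,
\[
\|\bar\beta-\beta\|\le\frac{C\eta}{\sqrt{\kappa\log n}} .
\]
\end{enumerate}
\end{thm}

\subsection{The limit of polynomial-time procedures}

By a polynomial-time procedure we mean a sequence of randomized circuits of size polynomial in $n$. The circuits may depend on $p$, $s$ and $F$ in any way. As usual, real numbers are carried to polynomially many bits, and we suppress the exponentially small errors of rounding and sampling. Let $\mathbb T=\mathbb R/\mathbb Z$.

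\medskip
\noindent{\it LWE assumption.} Fix any $\gamma\in(0,1)$. Let $d=\lfloor n^\gamma\rfloor$, and let $q$ be the least prime above $n^3$. Let $B\in\mathbb Z_q^{n\times d}$, $z\in\mathbb Z_q^d$ and $U\in\mathbb T^n$ be uniform and let $\xi\sim N(0,I_n)$, all independent. Then the acceptance probabilities of any polynomial-time test on
\[
(B,\ Bz/q+n^{-2}\xi\bmod1)\qquad\text{and on}\qquad(B,U)
\]
differ by $n^{-\omega(1)}$.

\medskip
This is the standard assumption, with modulus, inverse noise level and sample size all polynomial in $d$. A violation would give efficient quantum algorithms that approximate worst-case lattice problems within polynomial factors (Regev, 2009; Peikert et al., 2017).

The hard model is explicit. Fix $\eta\in(0,1/2]$ and put $\tau=\eta/10$. Fix an infinitely differentiable function $w$ with values in $[0,1]$, symmetric about $1/2$, equal to one on $[-\tau,1+\tau]$ and zero outside $[-2\tau,1+2\tau]$. Let
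\[
h=\sqrt{\log(np)},\qquad k=\big\lceil2h\sqrt{s\log n}/\tau\big\rceil .
\]
For an amplitude $\delta=\delta_n\in(0,1/2]$, define the error density and the coefficients by
\begin{equation}\label{hard}
f(e)\propto w(e)\{1+\delta\cos(2\pi ke)\},\qquad\beta=(h/k)\,1_S,
\end{equation}
where $1_S$ is the indicator vector of a set $S$ of size $s$.

When $S$ is drawn uniformly among the sets of size $s$, we measure a selection rule by
\[
\mathrm{Adv}(\hat S)=\E\left(\frac{|\hat S\cap S|}{s}-\frac{|\hat S|}{p}\right).
\]
A rule that ignores the data has advantage zero. A successful screening rule keeps most of $S$ and discards most other variables, so its advantage is near one.

\begin{thm}\label{lwe}
Fix $\kappa\in(0,1)$, and suppose that $n^\kappa\le s=o(p)$ and $p\le n^{1/\kappa}$. For large $n$, model (\ref{hard}) has $\alpha\ge1-\eta$ and $\Gamma\ge\delta/2-4n^{-2}$, and $\|\beta\|\sim\eta/(20\sqrt{\log n})$. Let $S$ be uniform. Under the LWE assumption,
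\begin{enumerate}[i)]
\item every polynomial-time selection rule has $\mathrm{Adv}(\hat S)\to0$;
\item every polynomial-time estimator has $\|\hat\beta-\beta\|\ge\{1-o_p(1)\}\|\beta\|$.
\end{enumerate}
\end{thm}

Together, these results identify the optimal polynomial-time rate. Let $\mathcal P_n$ be the class of pairs $(\beta,F)$ with $1\le|S|\le s$ and $F$ supported in $[-1,2]$, for which the window $(0,1)$ gives $\alpha\ge1-\eta$ and $\Gamma\ge1/5$.

\begin{cor}\label{cor}
Suppose that $n^\kappa\le s=o(p)$, $p\le n^{1/\kappa}$ and $s\log p\le n^{1-\kappa}$.
\begin{enumerate}[i)]
\item Exhaustive search has error $O_p(\sqrt{s\log p/n})$ uniformly over $\mathcal P_n$.
\item If either truncation limit is removed, the same rate is attained in linear time.
\item With both limits, a polynomial-time estimator has error at most $C\eta/\sqrt{\kappa\log n}$ with probability tending to one, uniformly over $\mathcal P_n$. Under the LWE assumption, every polynomial-time estimator satisfies
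\[
\sup_{\mathcal P_n}\Prob\left(\|\hat\beta-\beta\|\ge\frac{\eta}{21\sqrt{\log n}}\right)\to1 .
\]
\end{enumerate}
In model (\ref{hard}) with $\delta=1/2$, the procedures in i) and ii) recover $S$ exactly with probability tending to one.
\end{cor}

The barrier does not require $p>n$. The choice $s\approx n^{0.1}$, $p\approx n^{0.4}$ is allowed, and it lies in the range of dimensions of Zheng et al.\ (2022). Nor does a bound on finitely many derivatives remove it. With $\delta=k^{-r}$, the first $r$ derivatives of $f$ are bounded uniformly in $n$, and Theorem \ref{lwe} still applies. If $s=\lceil n^\kappa\rceil$ with $\kappa<1/(r+1)$, Proposition \ref{exh} still gives a rate polynomial in $n$.

\subsection{The selection threshold for a given error density}

Theorem \ref{lwe} concerns one family of errors. We now show that $J$ is the relevant quantity for all of them, within the statistical query model of Kearns (1998). In this model a procedure learns about the data through approximate averages, as moment methods and gradient methods do.

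A query is a function $\chi$ with $\int_0^1\E\chi(\tx,y)^2dy\le1$. Examples are all functions bounded by one, and the functions $x_j\psi(y)$ of the screening rule. A valid answer is any number within $n^{-1/2}$ of $\E\chi(X,Y)$. The procedure may be randomized, may choose its queries adaptively, and may know $F$, $\sigma$ and $s$.

\begin{thm}\label{sq}
Let $F$ have any density bounded by $n$. Let $\beta=\sigma s^{-1/2}1_S$ with $S$ uniform, $\sigma\ge1/n$ and $p\ge s^3$. Let $m$ be a positive integer with
\[
m\le c\min\left\{\frac1{n\beta_{\min}^2J},\ \frac{s}{\log^5n}\right\}.
\]
If $n\ge C$, then for any procedure making at most $Q$ queries there are valid answers under which
\[
\mathrm{Adv}(\hat S)\le8nQp^{-m/6}.
\]
\end{thm}

To compare the bounds, suppose in addition that $J\le1$, $\sigma\ge1/\log n$, $s\ge\log^{12}n$ and $p\ge n$, and take $K=\lceil\log^4n\rceil$. If $n\beta_{\min}^2J\ge70\log p$, then $nJ\ge s\log p$, all conditions of Theorem \ref{screen} i) hold, and screening recovers $S$. If $n\beta_{\min}^2J\to0$, we may let $m\to\infty$, and no procedure with polynomially many queries beats random guessing. Up to a factor $\log p$, the threshold is thus
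\[
n\asymp\frac1{\beta_{\min}^2J}.
\]
It involves the error density only after convolution with the law of $\beta^\top\tx$. Exhaustive search can exploit the detail that this convolution erases, while efficient query procedures cannot use it to get started. Theorems \ref{lwe} and \ref{sq} are proved in Appendix A.2.

\section{Concluding remarks}

A second truncation limit can change the best polynomial-time rate from parametric to logarithmic while a parametric rate remains statistically attainable. Under the LWE assumption, no choice of loss, penalty, starting value or screening step avoids this. A uniform guarantee for an efficient method must assume more than identifiability and a bound on finitely many derivatives. A lower bound on $J$ is one such assumption, and it involves only the observed responses.

The results have three limitations. First, the hard density varies with $n$, as is usual in minimax bounds. For fixed $F$ and $\sigma$, Lemma \ref{flat} gives $J>0$, and the difficulty appears in the constant $1/J$. Second, Theorem \ref{lwe} is conditional on LWE, and Theorem \ref{sq} covers only query procedures. Third, the upper bounds, including the one for single truncation, use constant limits and the known normal law of the covariates. The optimal polynomial-time rate for an unknown covariate distribution remains open, although Theorem \ref{lwe} shows that it is at best logarithmic.

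\appendix
\section{Appendix}

\subsection{Proof of the large sample properties}

Write $v=\beta/\sigma$ and $Z=v^\top X$. Let $\mu=\E\,\partial_y\psi(X,Y)$, computed with the first half of the sample held fixed. Since $\alpha\ge1/2$, the mean of a nonnegative function under the observed law is at most twice its mean before truncation. We begin with the effect of thresholding.

\begin{lem}\label{thr}
Let $\psi$ be a real function of $y$. Put $a=\Pn_2\{Z\psi(Y)\}-t\xi_0$, where $\xi_0$ is an independent standard normal variable. With probability at least $1-2/p$,
\[
\{j:|av_j|>2\lambda\}\subset\hat S\subset S
\]
and
\begin{equation}\label{basic}
\|\hat\beta-\beta\|\le\frac{4t\sqrt{s\log p}+|a-\sigma\mu|+\sigma|D-\mu|}{|D|}.
\end{equation}
\end{lem}

\noindent{\it Proof}: Truncation depends only on $(v^\top\tx,\te)$. Hence $X-Zv$ is $N(0,I_p-vv^\top)$ and independent of $(Z,Y)$. Given the first half and all $(Z_i,Y_i)$, the vector $\Pn_2\{(X-Zv)\psi(Y)\}$ is therefore $N\{0,t^2(I_p-vv^\top)\}$. Thus $M=av+t\xi$ with $\xi\sim N(0,I_p)$.

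With probability at least $1-2/p$ we have $\max_jt|\xi_j|\le\lambda$. Both inclusions then hold. Moreover, $M_jI\{j\in\hat S\}-av_j$ vanishes off $S$ and is at most $2\lambda$ in absolute value on $S$. This gives (\ref{basic}).\qed

\medskip
\noindent{\it Proof of Proposition \ref{single}}: Here $D=\mu=1$, and $\E\{Z\psi(Y)\}=\sigma$ by (\ref{stein}). Independence of $\tx$ and $\te$ shows that $\E\psi(Y)^2$ and $\E\{Z^2\psi(Y)^2\}$ are bounded. So $t$ and $a-\sigma$ are $O_p(n^{-1/2})$, and (\ref{basic}) gives the rate. If $n\beta_{\min}^2/\log p\to\infty$, then $a/\sigma\to1$ in probability and $\lambda=o_p(\beta_{\min})$. The inclusions in Lemma \ref{thr} then give $\hat S=S$.\qed

\medskip
\noindent{\it Proof of Proposition \ref{exh}}: Rounding the entries of $\beta$ toward zero gives a point of $\mathcal B$ within $\sqrt s\,n^{-3}$ of $\beta$. For $k\le n$, this changes $\E\exp\{2\pi\im k(Y-\beta^\top X)\}$ by $O(n^{-3/2})=o(\Gamma)$. There are at most $n(3pn^3)^s$ candidates $(k,b)$. By Hoeffding's inequality and a union bound, all their empirical averages are within $O_p(\sqrt{s\log(np)/n})=o_p(\Gamma)$ of their means. Hence $|\mu|\ge\Gamma\{1-o_p(1)\}$. Also $D-\mu=O_p(n^{-1/2})=o_p(\Gamma)$.

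The coordinate $M_j$ averages the variable $(X_j+2\pi\im kb_j)\psi$. This has mean $\mu\beta_j$ by (\ref{stein}). Its modulus is at most $|X_j|+2$, so it is sub-Gaussian with a universal constant. Thus $\max_j|M_j-\mu\beta_j|\le\lambda$ with probability tending to one. On that event,
\[
\{j:|\mu\beta_j|>2\lambda\}\subset\hat S\subset S,\qquad
\|\hat\beta-\beta\|\le(2\lambda\sqrt s+|D-\mu|)/|D| .
\]
Both claims follow.\qed

\medskip
Theorem \ref{screen} rests on two analytic lemmas. The formula for $g$ defines an entire function. Since $|\phi_\sigma(x+\im u)|=\phi_\sigma(x)e^{u^2/(2\sigma^2)}$, we have, for every $F$,
\begin{equation}\label{growth}
|g(z)|\le\sigma^{-1}\exp\{(\mathrm{Im}\,z)^2/(2\sigma^2)\},\qquad z\in\mathbb C .
\end{equation}
The first lemma says that $J$ controls $g'$ in a complex neighborhood of the window.

\begin{lem}\label{shift}
Let $\sigma\ge1/n$ and $N=\lceil4\log_2n\rceil$. For every complex $\zeta$ with $|\zeta|\le\sigma/N^2$,
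\[
\|g'(\cdot+\zeta)\|_2\le C(\sqrt J+n^{-2}).
\]
Consequently,
\[
\|g(\cdot+\zeta)-g\|_2\le C|\zeta|(\sqrt J+n^{-2}),\qquad
\|g''\|_2\le CN^2\sigma^{-1}(\sqrt J+n^{-2}).
\]
\end{lem}

\noindent{\it Proof}: Divide $(0,1)$ into equal intervals of length $\ell\in[\sigma/2,\sigma]$. Fix one of them, $I$, and let $P$ be the Taylor polynomial of $g'$ of degree $N-1$ at its midpoint. By (\ref{growth}) and Cauchy's estimate, $|g'|\le C\sigma^{-2}$ on the disc of radius $4\sigma$ about the midpoint. So $|g'-P|\le C\sigma^{-2}2^{-N}\le Cn^{-2}$ on the disc of radius $2\sigma$. This disc contains $I$ and $I+\zeta$.

The $L^2$ Markov inequality (Hille et al., 1937) states that every polynomial of degree at most $N$ satisfies $\|P'\|_{L^2(I)}\le C_0N^2\ell^{-1}\|P\|_{L^2(I)}$, with $C_0$ universal. Applying it repeatedly in $P(y+\zeta)=\sum_j\zeta^jP^{(j)}(y)/j!$ gives
\[
\|P(\cdot+\zeta)\|_{L^2(I)}\le e^{C_0N^2|\zeta|/\ell}\|P\|_{L^2(I)}\le e^{2C_0}\|P\|_{L^2(I)} .
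\]
Hence $\|g'(\cdot+\zeta)\|_{L^2(I)}^2\le C(\|g'\|_{L^2(I)}^2+\ell n^{-4})$. Summing over $I$ proves the first bound. The other two follow from Minkowski's inequality, applied to $g(y+\zeta)-g(y)=\zeta\int_0^1g'(y+u\zeta)du$ and to Cauchy's formula for $g''(y)$ on the circle of radius $\sigma/N^2$.\qed

\medskip
The second lemma says that a density that is very flat inside the window must stay flat for some distance outside it, which costs truncated mass.

\begin{lem}\label{flat}
If $\min\{\Prob(\ty\le0),\Prob(\ty\ge1)\}\le\eta\le1/2$, then
\[
\log(1/J)\le C_1\{\eta^2/\sigma^2+\log(1/\eta)\}
\]
for a universal constant $C_1$.
\end{lem}

\noindent{\it Proof}: By reflection, assume $\Prob(\ty\le0)\le\eta$. The distribution function of $\ty$ is $H(z)=\int F(e)\phi_\sigma(z-e)de$. It is entire, with $|H(z)|\le\exp\{(\mathrm{Im}\,z)^2/(2\sigma^2)\}$. Put
\[
G(z)=\{H(z)-H(0)\}/\alpha-z .
\]
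Then $G'=g-1$, so (\ref{gsup}) gives $|G|\le\eta\sqrt J$ on $[0,\eta]$. On the other hand, $G(-3\eta)\ge3\eta-H(0)/\alpha\ge\eta$.

On the disc $|z|\le84\eta$ we have $|G|\le\Lambda$, where $\Lambda=45\exp\{84^2\eta^2/(2\sigma^2)\}$. Let $P$ be the Taylor polynomial of $G$ at zero of degree $r-1$. Then $|G-P|\le2\Lambda\,28^{-r}$ for $|z|\le3\eta$. By the extremal property of Chebyshev polynomials, a real polynomial of degree at most $r$ that is bounded by one on $[-1,1]$ is bounded by $(2|x|)^r$ at any real $x$ with $|x|\ge1$. The increasing affine map of $[0,\eta]$ onto $[-1,1]$ sends $-3\eta$ to $-7$. Therefore
\[
\eta\le14^r\big(\eta\sqrt J+2\Lambda\,28^{-r}\big)+2\Lambda\,28^{-r}\le14^r\eta\sqrt J+4\Lambda\,2^{-r}.
\]
Taking $r=\lceil\log_2(8\Lambda/\eta)\rceil$ gives $\sqrt J\ge14^{-r}/2$, which is the claim.\qed

\medskip
\noindent{\it Proof of Theorem \ref{screen}}: We have $\|\psi\|_2=1$, $\sup\psi^2\le2K$ and $\sup(\psi')^2\le2\pi^2K^3$. By (\ref{stein}) and Chebyshev's inequality, for every $F$,
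\begin{equation}\label{crude}
t^2\le4K/n,\qquad a-\sigma\mu=O_p(\sqrt{K/n}),\qquad D-\mu=O_p(\sqrt{K^3/n}).
\end{equation}

i) The conditions imply $\sigma\ge1/K\ge1/n$ and $J\ge1/n$ for large $n$. Put $\theta_k=\E\psi_k'(Y)=-\int_0^1\psi_kg'$. Parseval's identity gives $\sum_{k\ge1}\theta_k^2=J$. A further integration by parts and Bessel's inequality give
\[
\sum_{k>K}\theta_k^2\le\frac CK\sup_{[0,1]}(g')^2+\frac C{K^2}\|g''\|_2^2 .
\]
Lemma \ref{shift} gives $\|g''\|_2=o(K\sqrt J)$. Hence $\sup(g')^2\le J+2\sqrt J\|g''\|_2=o(KJ)$, and the tail sum is $o(J)$.

Also $\E\sum_{k\le K}(\hat\theta_k-\theta_k)^2\le CK^3/n=o(J)$. Since $\mu=\sum_{k\le K}\hat\theta_k\theta_k/\|\hat\theta\|$, it follows that $\mu=\sqrt J\{1+o_p(1)\}$. By (\ref{crude}) and $\sigma\ge1/K$,
\begin{equation}\label{DJ}
D=\sqrt J\{1+o_p(1)\},\qquad a=\sigma\sqrt J\{1+o_p(1)\}.
\end{equation}
By (\ref{gsup}), $\Pn_2\psi^2$ has conditional mean at most $1+\sqrt J$ and conditional variance at most $4K(1+\sqrt J)/n$. As $(1+\sqrt J)/J\le2/(J\wedge1)$, we obtain
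\[
\frac{t^2}J\le\frac{4+o_p(1)}{n(J\wedge1)} .
\]
Substitution in (\ref{basic}) gives the rate. Finally, $(av_j)^2/J=\beta_j^2\{1+o_p(1)\}$ uniformly in $j$, while $(2\lambda)^2/J\le\{64+o_p(1)\}\log p/\{n(J\wedge1)\}$. Exact selection follows from Lemma \ref{thr}.

ii) By (\ref{crude}), the numerator in (\ref{basic}) is $O_p(n^{-\kappa/2}\log^5n)$. On the event $|D|>n^{-\kappa/4}$, the error of $\bar\beta$ is thus $O_p(n^{-\kappa/4}\log^5n)$. Off this event the error is $\sigma$. The claim therefore holds along any subsequence with $\sigma^2\le8C_1\eta^2/(\kappa\log n)$.

Along a subsequence with the opposite inequality, Lemma \ref{flat} gives $J\ge n^{-\kappa/4}$ for large $n$, and $K\sigma/\log^2n\to\infty$. So (\ref{DJ}) applies, and $|D|>n^{-\kappa/4}$ with probability tending to one.\qed

\subsection{Proof of the lower bounds}

Write $V\approx V'$ if the acceptance probabilities of every polynomial-time test on $V$ and on $V'$ differ by $o(1)$. This holds in particular when the total variation distance tends to zero. The next lemma adapts the argument of Goldwasser et al.\ (2010). It lets the test see one element of $S$, which is what yields a conclusion about screening.

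\begin{lem}\label{pseudo}
Assume the conditions of Theorem \ref{lwe} and the LWE assumption. Let $S$ be uniform, and let $j$ be uniform in $S$. Let $A\in\mathbb T^{n\times p}$ and $U\in\mathbb T^n$ be uniform, and let $e\in\mathbb T^n$ have independent entries with density $1+\delta\cos(2\pi u)$. Take $(S,j)$, $A$, $U$ and $e$ independent. Then
\[
(j,\,A,\,A1_S+e)\approx(j,\,A,\,U).
\]
\end{lem}

\noindent{\it Proof}: Use the assumption with $d=\lfloor n^{\kappa/2}\rfloor$. Let $B\in\mathbb Z_q^{n\times d}$ and $\Xi\in\mathbb Z_q^{d\times p}$ be uniform, and let $E$ be an $n\times p$ standard normal matrix. Let $z$ and $\xi$ be as in the assumption. Take all of these independent, and put $A'=B\Xi/q+n^{-2}E\bmod1$. We show that
\begin{align*}
(j,A,A1_S+e)&\approx(j,\,A',\,B\Xi1_S/q+n^{-2}E1_S+e)\\
&\approx(j,\,A',\,B\Xi1_S/q+n^{-2}\xi+e)\\
&\approx(j,\,A',\,Bz/q+n^{-2}\xi+e)\\
&\approx(j,A',U)\approx(j,A,U).
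\end{align*}

For the first and last steps, replace the columns of $A$ by those of $A'$ one at a time. Given $B$ and the column being replaced, everything else can be generated in polynomial time. Each replacement thus changes the acceptance probability by $n^{-\omega(1)}$, and there are only $p\le n^{1/\kappa}$ of them.

For the second step, shifting an entry of $e$ by $u$ changes its law by at most $\pi\delta|u|\le2|u|$ in total variation. Condition on everything except $e$ and sum over the $n$ entries. The distance is at most $2n\cdot n^{-2}(\sqrt s+1)\to0$.

In the third step, $S$ enters only through $j$ and $\Xi1_S\bmod q$. We use the leftover hash lemma (H\aa stad et al., 1999). It concerns a random map into a set of size $N_1$ under which any two distinct inputs collide with probability $1/N_1$. If the input is independent and uniform on $N_0$ points, the pair (map, output) is within $\frac12(N_1/N_0)^{1/2}$ in total variation of the map paired with an independent uniform output. For $S\ne S'$, the vector $\Xi(1_S-1_{S'})$ is uniform on $\mathbb Z_q^d$, so $N_1=q^d=\exp\{o(s)\}$. Given $j$, the set $S$ is uniform on $N_0=\binom{p-1}{s-1}\ge2^{s-1}$ points. The distance therefore tends to zero.

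The fourth step is the LWE assumption itself, since $U+e$ is uniform.\qed

\medskip
\noindent{\it Proof of Theorem \ref{lwe}}: We have $\sigma=h\sqrt s/k\le\tau/(2\sqrt{\log n})$, with asymptotic equality, and $k\le n$ for large $n$.

We first show that truncation hides the edges of the error density. Let $P_S^*$ be the law under which $X\sim N(0,I_p)$ and $Y$ given $X$ has density
\[
1+\delta\cos\{2\pi k(y-\beta^\top X)\},\qquad0<y<1.
\]
This integrates to one because $k$ is an integer. The observed law in model (\ref{hard}) arises by drawing from $P_S^*$ and accepting the draw with probability $w(Y-\beta^\top X)$. The overall acceptance probability $\pi_0$ satisfies
\[
\pi_0\ge\Prob(|\beta^\top\tx|\le\tau)\ge1-2e^{-\tau^2/(2\sigma^2)}\ge1-2n^{-2}.
\]
So the observed law is within $2n^{-2}$ of $P_S^*$ in total variation. Under $P_S^*$, the mean of $\exp\{2\pi\im k(Y-\beta^\top X)\}$ is $\delta/2$, which gives the bound on $\Gamma$. The normalizing integral in (\ref{hard}) is at most $1+6\tau$. Hence $\alpha\ge\pi_0/(1+6\tau)\ge1-\eta$ for large $n$.

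Next we define a polynomial-time map from $(A,T)\in\mathbb T^{n\times p}\times\mathbb T^n$ to a sample. Independently for each entry, draw $X_{il}$ from the conditional law of a standard normal variable $\xi_0$ given $h\xi_0\bmod1=A_{il}$. This is a one-dimensional discrete normal law. Represent $T_i$ in $[0,1)$, and set $Y_i=(T_i+V_i)/k$, with $V_i$ independent and uniform on $\{0,\ldots,k-1\}$.

Suppose for a moment that the entries of $A$ are independent copies of $h\xi_0\bmod1$, and that $T=A1_S+e$. Then the $X_{il}$ are independent standard normal variables and $T_i=k\beta^\top X_i+e_i\bmod1$. The output is then exactly a sample from $P_S^*$. The density of $h\xi_0\bmod1$ is
\[
1+2\sum_{l\ge1}e^{-2\pi^2h^2l^2}\cos(2\pi lu),
\]
so its law is within $2(np)^{-19}$ of uniform. Thus, when $A$ is uniform, the output is within $2(np)^{-18}+2/n$ of the truncated sample in total variation, for every $S$.

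By Lemma \ref{pseudo}, $(j,\text{data})\approx(j,\text{null data})$, where the null data are the image of $(A,U)$. They are independent of $j$, and $j$ is uniform on $\{1,\ldots,p\}$. Let $\hat S_0$ be the output of a polynomial-time rule on the null data. Then
\[
\frac{\E|\hat S\cap S|}s=\Prob(j\in\hat S)=\Prob(j\in\hat S_0)+o(1)=\frac{\E|\hat S_0|}p+o(1)=\frac{\E|\hat S|}p+o(1).
\]
The last equality uses the test that asks whether a fresh uniform index is selected. This proves i).

For ii), let $\hat S$ index the $r=\lceil\sqrt{sp}\rceil$ largest entries of $\hat\beta$ in absolute value. Since $r/p\to0$, part i) gives $|\hat S\cap S|/s=o_p(1)$. Entries outside $\hat S$ are at most $\|\hat\beta\|/\sqrt r$ in absolute value, so
\[
|v^\top\hat\beta|\le\|\hat\beta\|\left\{(|\hat S\cap S|/s)^{1/2}+(s/r)^{1/2}\right\}=o_p(1)\|\hat\beta\| .
\]
The distance from $\beta$ to the span of $\hat\beta$ is therefore $\{1-o_p(1)\}\|\beta\|$.\qed

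\medskip
\noindent{\it Proof of Corollary \ref{cor}}: Part i) is Proposition \ref{exh}. Removing a limit can only increase $\alpha$, so ii) is Proposition \ref{single}. The upper bound in iii) is Theorem \ref{screen} ii). With $\delta=1/2$, model (\ref{hard}) belongs to $\mathcal P_n$ for large $n$, so Theorem \ref{lwe} ii) gives the lower bound. In that model, $n\beta_{\min}^2/\log p\ge n^\kappa\sigma^2\to\infty$, which gives exact recovery in i) and ii).\qed

\medskip
\noindent{\it Proof of Theorem \ref{sq}}: Inner products are taken with respect to $N(0,I_p)\times\mathrm{Uniform}(0,1)$. Let $f$ be the density of $F$, and write $v_S=s^{-1/2}1_S$. Put
\[
\Delta_S(x,y)=\alpha^{-1}f(y-\sigma v_S^\top x)-g(y).
\]
Call $\int_0^1\E\chi(\tx,y)g(y)dy$ the null answer to $\chi$. It does not depend on $S$, and it differs from the true mean by $\langle\chi,\Delta_S\rangle$. The first term of $\Delta_S$ is a probability density bounded by $2n$, and $g(y)$ is its mean over $x$. Hence $\langle\Delta_S,\Delta_S\rangle\le2n$.

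We first bound the correlation of two models with $\rho=|S\cap S'|/s\le m/s$. The pair $(v_S^\top\tx,v_{S'}^\top\tx)$ has the law of $(\sqrt\rho Z_0+\sqrt{1-\rho}Z_1,\ \sqrt\rho Z_0+\sqrt{1-\rho}Z_2)$, where the $Z_l$ are independent standard normal variables. Conditioning on $Z_0$ gives
\[
\langle\Delta_S,\Delta_{S'}\rangle=\E\|g_\rho(\cdot-\sigma\sqrt\rho Z_0)-g\|_2^2,\qquad g_\rho=\alpha^{-1}f*\phi_{\sigma\sqrt{1-\rho}} .
\]
A direct Gaussian integral shows that $\phi_{\sigma\sqrt{1-\rho}}(u)=\E\phi_\sigma(u-\im\sigma\sqrt\rho Z_1)$. Thus $g_\rho(u)=\E g(u-\im\sigma\sqrt\rho Z_1)$, the exchange of integrals being valid because $\E e^{\rho Z_1^2/2}<\infty$. With $W=Z_0+\im Z_1$, Jensen's inequality yields
\[
\langle\Delta_S,\Delta_{S'}\rangle\le\E\|g(\cdot-\sigma\sqrt\rho W)-g\|_2^2 .
\]

Let $N$ be as in Lemma \ref{shift}. By that lemma, the event $\rho|W|^2\le N^{-4}$ contributes at most $C\sigma^2\rho(J+n^{-4})$. Off this event, (\ref{growth}) bounds the squared norm by $4n^2e^{\rho|W|^2}$. The variable $|W|^2$ is exponential with mean two, and $\rho\le c/\log^5n$. For small $c$, the remaining contribution is therefore at most $8n^2\exp\{-1/(4\rho N^4)\}\le8n^{-2}$. Since $\sigma^2\rho\le m\beta_{\min}^2$, we obtain, for small $c$ and large $n$,
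\begin{equation}\label{corr}
\langle\Delta_S,\Delta_{S'}\rangle\le Cm\beta_{\min}^2J+Cn^{-2}\le\frac1{2n}\qquad\text{whenever }|S\cap S'|\le m .
\end{equation}

For independent uniform $S$ and $S'$,
\[
\Prob(|S\cap S'|\ge m)\le\binom sm(s/p)^m\le p^{-m/3}.
\]
Fix a query $\chi$, and suppose that $\mathcal A=\{S:\langle\chi,\Delta_S\rangle>n^{-1/2}\}$ has probability $\pi_1>0$. By the Cauchy-Schwarz inequality and (\ref{corr}),
\[
\frac1n\le\big\langle\chi,\E(\Delta_S\mid S\in\mathcal A)\big\rangle^2
\le\E\big(\langle\Delta_S,\Delta_{S'}\rangle\mid S,S'\in\mathcal A\big)
\le\frac1{2n}+\frac{2np^{-m/3}}{\pi_1^2}.
\]
So $\pi_1\le2np^{-m/6}$. The same holds for $-\chi$. The null answer to a fixed query is thus invalid with probability at most $4np^{-m/6}$.

Now give the null answer whenever it is valid, and the exact mean otherwise. Compare this with the run that uses the same internal randomness and always receives null answers. The queries and the output of that run are independent of $S$, so its advantage is zero. The two runs differ with probability at most $4nQp^{-m/6}$. The variable whose mean defines $\mathrm{Adv}$ lies in $[-1,1]$, and the theorem follows.\qed

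\section*{References}

\begin{enumerate}[{[}1{]}]
\item Bhattacharya, P. K., Chernoff, H., and Yang, S. S. (1983), Nonparametric estimation of the slope of a truncated regression, {\it The Annals of Statistics}, 11, 505-514.
\item Brillinger, D. R. (1982), A generalized linear model with ``Gaussian'' regressor variables, in {\it A Festschrift for Erich L. Lehmann}, Wadsworth, 97-114.
\item Bruna, J., Regev, O., Song, M. J., and Tang, Y. (2021), Continuous LWE, {\it ACM Symposium on Theory of Computing}.
\item Damian, A., Pillaud-Vivien, L., Lee, J. D., and Bruna, J. (2024), Computational-statistical gaps in Gaussian single-index models, {\it Conference on Learning Theory}.
\item Daskalakis, C., Gouleakis, T., Tzamos, C., and Zampetakis, M. (2019), Computationally and statistically efficient truncated regression, {\it Conference on Learning Theory}.
\item Daskalakis, C., Rohatgi, D., and Zampetakis, M. (2020), Truncated linear regression in high dimensions, {\it Advances in Neural Information Processing Systems}; arXiv:2007.14539.
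\item Diakonikolas, I., Gao, C., Kane, D. M., Lafferty, J., and Pensia, A. (2025), Information-computation tradeoffs for noiseless linear regression with oblivious contamination, {\it Advances in Neural Information Processing Systems}.
\item Diakonikolas, I., Kane, D. M., Pittas, T., and Zarifis, N. (2024), Statistical query lower bounds for learning truncated Gaussians, {\it Conference on Learning Theory}.
\item Efron, B., and Petrosian, V. (1999), Nonparametric methods for doubly truncated data, {\it Journal of the American Statistical Association}, 94, 824-834.
\item Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S., and Xiao, Y. (2017), Statistical algorithms and a lower bound for detecting planted cliques, {\it Journal of the ACM}, 64(2).
\item Goldberger, A. S. (1981), Linear regression after selection, {\it Journal of Econometrics}, 15, 357-366.
\item Goldwasser, S., Kalai, Y., Peikert, C., and Vaikuntanathan, V. (2010), Robustness of the learning with errors assumption, {\it Innovations in Computer Science}.
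\item Gupte, A., Vafa, N., and Vaikuntanathan, V. (2022), Continuous LWE is as hard as LWE \& applications to learning Gaussian mixtures, {\it IEEE Symposium on Foundations of Computer Science}.
\item H\aa stad, J., Impagliazzo, R., Levin, L. A., and Luby, M. (1999), A pseudorandom generator from any one-way function, {\it SIAM Journal on Computing}, 28, 1364-1396.
\item Hille, E., Szeg\H{o}, G., and Tamarkin, J. D. (1937), On some generalizations of a theorem of A. Markoff, {\it Duke Mathematical Journal}, 3, 729-739.
\item Honor\'e, B. E., and Powell, J. L. (1994), Pairwise difference estimators of censored and truncated regression models, {\it Journal of Econometrics}, 64, 241-278.
\item Kearns, M. (1998), Efficient noise-tolerant learning from statistical queries, {\it Journal of the ACM}, 45, 983-1006.
\item Kouridakis, A., Mehrotra, A., Kalavasis, A., and Caramanis, C. (2026), Linear regression with unknown truncation beyond Gaussian features, arXiv:2602.12534.
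\item Lai, T. L., and Ying, Z. (1991), Rank regression methods for left-truncated and right-censored data, {\it The Annals of Statistics}, 19, 531-556.
\item Liu, C., and Meng, B. (2026), Hidden circuits and exact counting in ordered graphs, arXiv:2609.18132.
\item Peikert, C., Regev, O., and Stephens-Davidowitz, N. (2017), Pseudorandomness of Ring-LWE for any ring and modulus, {\it ACM Symposium on Theory of Computing}.
\item Regev, O. (2009), On lattices, learning with errors, random linear codes, and cryptography, {\it Journal of the ACM}, 56(6).
\item Song, M. J., Zadik, I., and Bruna, J. (2021), On the cryptographic hardness of learning single periodic neurons, {\it Advances in Neural Information Processing Systems}.
\item Ying, Z., Yu, W., Zhao, Z., and Zheng, M. (2020), Regression analysis of doubly truncated data, {\it Journal of the American Statistical Association}, 115, 810-821.
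\item Zheng, M., Lin, C., and Yu, W. (2022), Variable selection in doubly truncated regression models (in Chinese), {\it Scientia Sinica Mathematica}, 52, 1433-1448; English version, arXiv:2110.10393.
\end{enumerate}

\end{document}
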